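# The Optimal Convergence Rate of Periodic Gradient Based Algorithms for Exact Tracking with Delayed Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies linear gradient based algorithms that exactly track the optimal point of a quadratic cost. The optimal point moves along a polynomial of degree $n-1$, and each gradient can be used only $d$ steps after it is requested. For $d=1$, the best rate of a time-invariant algorithm is known to be $\rho^{1/n}$, where $\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ and $\kappa$ is the condition number. We determine the optimal rate for every delay $d$ and every period $T$ of the algorithm's coefficients. It is the value of an extremal problem for products of $n\times n$ matrices. For time-invariant algorithms, the rate is symmetric in $n$ and $d$, and the number of iterations grows like the product $nd$. As $\kappa\to\infty$, a period $T\le n$ reduces this factor to $n\lceil d/T\rceil$. The best rate over all periods is $\rho^{1/\max(n,d)}$. When $d\ge n$, period $T$ achieves it if and only if $\gcd(T,d)\ge n$.

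## I. INTRODUCTION

An online optimization algorithm can follow a moving optimal point with zero steady-state error if it contains a model of the motion [2]. This model slows convergence. Using the link between optimization and the gain margin problem [3], [4], Wu, Petersen and Shames [1] showed that the best rate for polynomial motion of degree $n-1$ is $\rho^{1/n}$, where $\rho$ is the rate of the heavy ball method [5]. Later work treats algorithms of minimal order [6] and synthesis for non-quadratic costs [7].

A delay in the gradient has a similar effect. For a fixed cost, a delay of $d$ steps multiplies the iteration complexity by a factor of order $d$ [8], and a constant-parameter momentum method matches this up to logarithmic factors [9]. Periodic controllers can improve some gain margins [10]. However, it is shown in [11] that they give no improvement for a strictly causal plant with one unstable pole and no finite non-minimum phase zeros. Hence they do not accelerate the minimization of a fixed quadratic.

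Here we ask how the two penalties $n$ and $d$ combine. The answer depends on the period of the algorithm. With constant coefficients the penalties multiply. With a suitable period only the larger one is paid, and the suitable periods depend on the divisors of $d$. These facts follow from an exact formula for the optimal rate at each period, which holds with no bound on the memory of the algorithm. The result of [1] is the case $d=T=1$.

Several classical ideas enter the proof. Conformal mapping turns a gain margin problem into an interpolation problem [4], so a Pick-type test for $T=1$ is implicit in that work. For periodic systems the constraint is on a spectral radius, as in [11], [12]. We convert it to a norm constraint by Rota's renorming [13], and we use a lossless realization from time-varying interpolation theory [14]. The resulting formula, and its consequences for delay and period, appear to be new.

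Section II sets up the problem. Section III states and proves the results, Section IV works through an example, and Section V concludes.

## II. PROBLEM FORMULATION AND PRELIMINARY RESULTS

### A. Problem formulation

Fix $L>m>0$ and integers $n,d,T\ge1$, and put $\kappa=L/m$. Let $\mathcal P_n$ be the space of real polynomials of degree less than $n$, regarded as sequences on $\mathbb Z$. The cost functions are

$$f(x,t)=\tfrac12\,(x-x^*(t))^\top\Delta\,(x-x^*(t)),\qquad x\in\mathbb R^p. \tag{1}$$

Here $p$ is arbitrary, $\Delta$ is symmetric with $mI\preceq\Delta\preceq LI$, and each coordinate of $x^*$ lies in $\mathcal P_n$.

An algorithm with delay $d$ and period $T$ is a recursion

$$x(t)=\sum_{j=1}^{k}\beta_j(t)\,x(t-j)-\sum_{j=d}^{k}\alpha_j(t)\,\nabla_x f(x(t-j),t-j),\qquad t\ge0. \tag{2}$$

Its coefficients are real $T$-periodic scalars, and its memory $k$ is finite but arbitrary.

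**Definition 1.** The algorithm (2) *tracks exactly* if $e(t)=x(t)-x^*(t)\to0$ for every cost (1) and every initialization. Its *rate* is the supremum of $\limsup_{t\to\infty}|e(t)|^{1/t}$ over these costs and initializations. We write $r_T(n,d)$ for the infimum of the rates of all exactly tracking algorithms (2).

### B. The Heavy Ball Method

The heavy ball method uses momentum $\rho^2$ and step size $\alpha$, where

$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \alpha=\frac4{(\sqrt L+\sqrt m)^2}.$$

We have $\alpha m=(1-\rho)^2$ and $\alpha L=(1+\rho)^2$. Hence for each $\lambda\in[m,L]$ there is a real $\theta$ such that

$$(1-w)(1-\rho^2w)+\lambda\alpha w=(1-\rho e^{i\theta}w)(1-\rho e^{-i\theta}w). \tag{3}$$

When $w$ is the unit delay, (3) shows that the method has rate $\rho$. We will replace $w$ by a predictor of polynomials.

### C. Preliminary results

Let $\ell^2_r$ be the space of sequences on $\mathbb Z$ with $\|x\|_r^2=\sum_t r^{-2t}|x(t)|^2<\infty$, and let $(\sigma x)(t)=x(t+T)$. An operator $F$ has *delay* $j$ if $Fx$ vanishes before time $t+j$ whenever $x$ vanishes before time $t$. It is *causal* if it has delay $0$.

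The bounded causal operators on $\ell^2_r$ that commute with $\sigma$ form a Banach algebra $\mathfrak A_r$. By causality, they also act on every sequence whose truncations to half-lines $(-\infty,t]$ lie in $\ell^2_r$. For $r<1$, this includes all sequences of polynomial growth.

To the algorithm (2) we attach the operators

$$(Dx)(t)=x(t)-\sum_j\beta_j(t)x(t-j),\qquad (Nx)(t)=\sum_j\alpha_j(t)x(t-j).$$

**Lemma 2.1.** *Let $0<r<1$, and consider the condition*

$$D\mathcal P_n=0,\quad\text{and}\quad D+\lambda N\text{ is invertible in }\mathfrak A_r\text{ for all }\lambda\in[m,L]. \tag{4}$$

*Exact tracking with rate less than $r$ implies (4). Conversely, (4) implies exact tracking with rate at most $r$.*

*Proof:* After diagonalizing $\Delta$, we may take $p=1$, $\Delta=\lambda$ and $x^*=q\in\mathcal P_n$. Then $(D+\lambda N)e=-Dq$ for $t\ge0$.

Exact tracking gives $(Dq)(t)\to0$. Since $Dq$ is a polynomial on each residue class modulo $T$, it vanishes identically. If the rate is less than $r$, the transition matrix of the homogeneous recursion over one period has spectral radius less than $r^T$. The lag $j$ coefficients of the causal inverse of $D+\lambda N$ are then $O(s^j)$ for some $s<r$. This inverse therefore lies in $\mathfrak A_r$.

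Conversely, assume (4) and extend $e$ by zero before its initial data. Then $e$ is the causal response of $(D+\lambda N)^{-1}$ to a finitely supported input, so $e\in\ell^2_r$. ∎

The next lemma is a special case of a theorem of Horn [15].

**Lemma 2.2.** *For each invertible real $n\times n$ matrix $S$, there is a real orthogonal $Q$ such that every eigenvalue of $QS$ equals $\mu=|\det S|^{1/n}$.*

*Proof:* Since $\mu$ lies between the extreme singular values of $S$, some unit vector $u$ has $|Su|=\mu$. Choose an orthogonal $Q_1$ with $Q_1Su=\mu u$. In an orthonormal basis starting with $u$, the matrix $Q_1S$ is block triangular. Its second diagonal block has determinant $\pm\mu^{n-1}$. Apply induction to that block. ∎

## III. MAIN RESULTS

The optimal rate is described by a problem in $\mathbb R^n$. At each step we may stretch the space in one direction, and no vector may grow by more than $1/\rho$ during any $d$ consecutive steps. The aim is to expand the whole space as fast as possible. Matrix norms are spectral norms unless marked otherwise.

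**Definition 2.** Let $Q$ be a real orthogonal $n\times n$ matrix, and let $v_t\in\mathbb R^n$, $t\in\mathbb Z$, satisfy $v_{t+T}=Q^\top v_t$. Put $S_t=I+v_tv_t^\top$. These data form a *schedule of rate $r>0$* if

$$\|S_{t+d-1}\cdots S_t\|\le1/\rho\quad\text{for all }t, \tag{5}$$

$$\text{every eigenvalue of }A=QS_{T-1}\cdots S_0\text{ equals }r^{-T}. \tag{6}$$

A schedule is determined by $Q,v_0,\dots,v_{T-1}$, and (5) need only be checked for $0\le t<T$.

**Theorem 1.** *For all $n,d,T$ and $\kappa$, the optimal rate $r_T(n,d)$ is the minimum of the rates of all schedules.*

For time-invariant algorithms, the problem reduces to one equation. Let $\Gamma(r)$ be the $d\times n$ matrix with entries

$$\Gamma_{ik}(r)=\frac{\sqrt{1-r^2}}{r^{\,i+k+1}}\sum_{j\ge0}\binom ij\binom kj(1-r^2)^j,\qquad 0\le i<d,\quad 0\le k<n.$$

**Theorem 2.** *The rate $r_1(n,d)$ is attained by an algorithm. It is the unique solution in $(0,1)$ of*

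$$\|\Gamma(r)\|^2=\rho^{-2}-1. \tag{7}$$

*In particular, $r_1(n,d)=r_1(d,n)$. Moreover,*

$$\frac{2}{nd\sqrt\kappa}\le\log\frac1{r_1(n,d)}\le\frac{2}{nd\sqrt\kappa}\,\bigl(1-\kappa^{-1/2}\bigr)^{-2}. \tag{8}$$

For $d=1$ we have $\|\Gamma(r)\|^2=r^{-2n}-1$, so (7) gives the rate of [1]. The next theorem shows what replaces the factor $nd$ at other periods.

**Theorem 3.** *Fix $n,d,T$. As $\kappa\to\infty$,*

$$\log\frac1{r_T(n,d)}\sim\frac2{\tau\sqrt\kappa},\qquad \tau=\min\ \max_t\Bigl\|\sum_{s=t}^{t+d-1}u_su_s^\top\Bigr\|.$$

*The minimum is over $T$-periodic sequences $u_s\in\mathbb R^n$ with $\sum_{s=0}^{T-1}|u_s|^2=nT$. We always have $\tau\ge n\lceil d/T\rceil$, with equality if $T\le n$.*

The last theorem holds for every $\kappa$. Call a period $T$ *optimal* if $r_T(n,d)=\rho^{1/\max(n,d)}$.

**Theorem 4.** *Every period satisfies $r_T(n,d)\ge\rho^{1/\max(n,d)}$. In addition:*

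*(a) Suppose that $T\ge n$ and $T$ divides $d$. Split time into blocks $\{jT,\dots,jT+T-1\}$. Let $\hat x(t)$ be the value at $t$ of the polynomial of degree less than $T$ that interpolates $x$ on the block containing $t-d$. Then*

$$x(t)=\hat x(t)+\rho^2\bigl(x(t-d)-\hat x(t-d)\bigr)-\alpha\nabla_xf(x(t-d),t-d) \tag{9}$$

*tracks exactly with rate $\rho^{1/d}$.*

*(b) If $d\ge n$, then $T$ is optimal if and only if $\gcd(T,d)\ge n$. Thus the shortest optimal period is the least divisor of $d$ that is at least $n$.*

*(c) If $d<n$, then no $T<d$ is optimal, and every $T$ with $d<T\le n$ is optimal. The period $T=d$ is optimal when $d$ divides $n$, but not when $(n,d)=(3,2)$.*

Taking $T=d=n$ in (a) shows that the rate $\rho^{1/n}$ of [1] survives any delay of up to $n$ steps. By (b) and (c), constant coefficients are optimal exactly when $\min(n,d)=1$.

The proofs rest on four lemmas. The first restates Definition 2 in terms of quadratic forms. A matrix is called *unipotent* if all its eigenvalues equal $1$.

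**Lemma 3.1.** *A schedule of rate $r<1$ exists if and only if there are real positive definite $n\times n$ matrices $P_t$, $t\in\mathbb Z$, and a real unipotent $U$ such that, for all $t$:*

- *(P1) $P_{t+1}-P_t$ is positive semidefinite of rank at most one;*
- *(P2) $\rho^2P_{t+d}\preceq P_t$;*
- *(P3) $P_{t+T}=r^{-2T}U^\top P_tU$.*

*Under (P1) and (P3), there are row vectors $c_t$ with*

$$P_t=\sum_{s<t}c_s^\top c_s,\qquad c_{t+T}=r^{-T}c_tU. \tag{10}$$

*Proof:* Given $Q$ and $v_t$, define $\Phi_t$ for all $t\in\mathbb Z$ by $\Phi_0=I$ and $\Phi_{t+1}=S_t\Phi_t$. Put $P_t=\Phi_t^\top\Phi_t$. Then (P1) holds, and (P2) is equivalent to (5). Since $S_{t+T}=Q^\top S_tQ$, we have $\Phi_{t+T}=Q^\top\Phi_tA$. This gives (P3) with $U=r^TA$.

Conversely, change basis so that $P_0=I$, and put $\Phi_0=I$. For $0\le t<T$, define

$$S_t=(\Phi_t^{-\top}P_{t+1}\Phi_t^{-1})^{1/2},\qquad \Phi_{t+1}=S_t\Phi_t.$$

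By induction $\Phi_t^\top\Phi_t=P_t$, and (P1) shows that $S_t=I+v_tv_t^\top$ for some $v_t$. By (P3), the matrix $Q=r^{-T}U\Phi_T^{-1}$ is orthogonal, and (6) holds. Apply the first construction to these data. It reproduces $P_0,\dots,P_T$, and hence every $P_t$ by (P3). Therefore (5) holds.

Finally, write $P_{t+1}-P_t=c_t^\top c_t$ for $0\le t<T$, and extend $c_t$ by the rule in (10). The sum telescopes, because (P3) gives $P_t\to0$ as $t\to-\infty$. ∎

The second lemma extracts such forms from an arbitrary algorithm.

**Lemma 3.2.** *If an algorithm (2) tracks exactly with rate less than $r<1$, then a schedule of rate $r$ exists.*

*Proof:* By Lemma 2.1, we may define

$$B=\tfrac{L-m}2\bigl(D+\tfrac{L+m}2N\bigr)^{-1}N\in\mathfrak A_r.$$

This operator has delay $d$. Since $D\mathcal P_n=0$, it satisfies $Bq=\frac{L-m}{L+m}q$ for $q\in\mathcal P_n$.

By (4), $I+\nu B$ is invertible in $\mathfrak A_r$ for all $\nu\in[-1,1]$. So the spectrum of $B$ in $\mathfrak A_r$ avoids $(-\infty,-1]\cup[1,\infty)$. Off these rays, the function

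$$h(z)=\frac z{1+\sqrt{1-z^2}}$$

is analytic. It satisfies $|h|<1$, because $h^2=(1-\sqrt{1-z^2})/(1+\sqrt{1-z^2})$ and the square root has positive real part. Also $h\bigl(\frac{L-m}{L+m}\bigr)=\rho$.

Define $F=h(B)$ by the holomorphic functional calculus. Then $F$ is real and has spectral radius less than $1$. It has delay $d$, since $h(z)/z$ is analytic. Applying the Cauchy integral for $h(B)$ to $q\in\mathcal P_n$ gives $Fq=\rho q$.

The formula

$$\|x\|_*^2=\sum_{j\ge0}\|F^jx\|_r^2$$

defines an equivalent Hilbert norm on $\ell^2_r$. It satisfies $\|Fx\|_*\le\|x\|_*$ and $\|\sigma x\|_*=r^T\|x\|_*$. For $q\in\mathcal P_n$, put

$$P_t(q)=\min\bigl\{\|x\|_*^2:\ x\text{ real},\ x(s)=q(s)\text{ for all }s<t\bigr\}.$$

This is a positive definite quadratic form on $\mathcal P_n$. We verify (P1)–(P3).

Let $\mathcal N_t$ be the subspace of real sequences in $\ell^2_r$ that vanish before $t$. Then $P_t(q)$ and $P_{t+1}(q)$ are the squared distances from $q\,1_{(-\infty,t]}$ to $\mathcal N_t$ and $\mathcal N_{t+1}$. The second subspace has codimension one in the first. So $P_{t+1}-P_t$ is the square of a linear functional, which is (P1).

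If $x=q$ before time $t$, then $Fx=\rho q$ before time $t+d$. Hence $\rho^2P_{t+d}(q)\le\|Fx\|_*^2\le\|x\|_*^2$, which gives (P2).

Finally, $P_{t+T}(q)=r^{-2T}P_t(\sigma q)$, and $\sigma$ is unipotent on $\mathcal P_n$. This is (P3), and Lemma 3.1 applies. ∎

The next two lemmas go in the opposite direction. Given row vectors as in (10), define a linear map $J$ from $\mathbb R^n$ to sequences by

$$(Jq)(t)=r^tc_tq.$$

Then $JU=\sigma J$, and $J$ is injective because $P_0\succ0$.

**Lemma 3.3.** *Suppose that (10) holds with $r<1$ and $U$ unipotent, and that $\rho_0^2P_{t+d}\preceq P_t$ for all $t$. Then there is a real $F_0\in\mathfrak A_r$ with delay $d$ and a finite-dimensional realization such that $F_0J=\rho_0J$. For every $r'\ge r$, its norm on $\ell^2_{r'}$ is at most $(r/r')^d$.*

*Proof:* Write $P_t-\rho_0^2P_{t+d}=R_t^\top R_t$, with square matrices satisfying $R_{t+T}=r^{-T}R_tU$. By (10),

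$$R_t^\top R_t+c_t^\top c_t=R_{t+1}^\top R_{t+1}+\rho_0^2c_{t+d}^\top c_{t+d}.$$

So there are orthogonal matrices $\Theta_t$ with

$$\Theta_t\begin{pmatrix}R_t\\c_t\end{pmatrix}=\begin{pmatrix}R_{t+1}\\\rho_0c_{t+d}\end{pmatrix}.$$

Replacing $t$ by $t+T$ multiplies both block columns on the right by $r^{-T}U$. We may therefore take $\Theta_{t+T}=\Theta_t$.

Define $y=F_0u$ by the system

$$\begin{pmatrix}\xi(t+1)\\r^{-t-d}y(t+d)\end{pmatrix}=\Theta_t\begin{pmatrix}\xi(t)\\r^{-t}u(t)\end{pmatrix},$$

at first for inputs and states that vanish in the remote past. This operator commutes with $\sigma$ and has delay $d$. Orthogonality gives

$$|\xi(t+1)|^2+r^{-2t-2d}|y(t+d)|^2=|\xi(t)|^2+r^{-2t}|u(t)|^2.$$

Multiply by the nonincreasing weights $(r/r')^{2t}$ and sum. This yields $\|y\|_{r'}\le(r/r')^d\|u\|_{r'}$, and $F_0$ extends by continuity.

The system has the trajectory $\xi(t)=R_tq$, $u=Jq$, $y=\rho_0Jq$. Starting it instead from the zero state at time $t_0$ changes the subsequent output by at most $|R_{t_0}q|$ in $\ell^2_r$. This tends to zero as $t_0\to-\infty$, so $F_0Jq=\rho_0Jq$. ∎

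The filter $F_0/\rho_0$ predicts the sequences $Jq$, which need not be polynomials. An invertible change of signals corrects this.

**Lemma 3.4.** *Let $J$ be an injective linear map from $\mathcal P_n$ to real sequences, with $J\sigma=\sigma J$. Then there is a real operator $W$, invertible in $\mathfrak A_r$ for every $r\in(0,1)$, such that $Wq=Jq$ for all $q\in\mathcal P_n$.*

*Proof:* Let $\mathcal V=\ker(\sigma-1)^n$ be the space of real sequences that are polynomials of degree less than $n$ on each residue class modulo $T$. It is a free module of rank $T$ over $\mathcal R=\mathbb R[\sigma]/(\sigma-1)^n$, with one coordinate for each class. The submodule $\mathcal P_n$ is generated by $q_0(t)=t^{n-1}$.

Both $q_0$ and $Jq_0$ lie in $\mathcal V$, and neither is annihilated by $(\sigma-1)^{n-1}$. Each therefore has a coordinate that is a unit of $\mathcal R$, and so belongs to a basis of $\mathcal V$. Hence some $\overline W\in GL_T(\mathcal R)$ maps $q_0$ to $Jq_0$. It agrees with $J$ on $\mathcal P_n$.

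Let $W_0\in GL_T(\mathbb R)$ be the value of $\overline W$ at $\sigma=1$. Polar decomposition gives $W_0=\Sigma e^{X_1}e^{X_2}$, where $\Sigma$ is a diagonal sign matrix, $X_1$ is skew-symmetric and $X_2$ is symmetric. The matrix $W_0^{-1}\overline W$ is the identity plus a nilpotent matrix, so it equals $e^{X_3}$ for some matrix $X_3$ over $\mathcal R$.

Every element of $\mathcal R$ can be written as a polynomial in $\sigma^{-1}$ without constant term. Thus each $X_i$ is induced on $\mathcal V$ by a $T$-periodic filter $\widetilde X_i$ with finite memory that uses only earlier blocks of length $T$. This filter lies in every $\mathfrak A_r$. The matrix $\Sigma$ acts as multiplication by a periodic sign. The operator $W=\Sigma e^{\widetilde X_1}e^{\widetilde X_2}e^{\widetilde X_3}$ has the required properties. ∎

We now prove the theorems.

*Proof of Theorem 1:* No $S_t$ shortens any vector, so (5) implies

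$$\det S_t=\|S_t\|=1+|v_t|^2\le1/\rho. \tag{11}$$

Taking determinants in (6) gives

$$r^{-nT}=\prod_{t=0}^{T-1}(1+|v_t|^2). \tag{12}$$

Hence the schedules form a compact set on which the rate is continuous. Let $r$ be the minimum rate. Lemma 2.2, applied with small nonzero vectors $v_t$, shows that $r<1$. Lemma 3.2 gives $r_T(n,d)\ge r$.

For the reverse inequality, fix $r'\in(r,1)$. Choose $\rho_0\in(0,\rho)$ with $(\rho/\rho_0)(r/r')^d<1$. We construct an algorithm with rate at most $r'$.

*Step 1: reduction to one Jordan block.* Take $U$ and $c_t$ from Lemma 3.1. In a real basis in which $U$ is upper triangular, perturb its superdiagonal so that all entries there are nonzero. Then $U$ has a single Jordan block. Keep $c_0,\dots,c_{T-1}$, and redefine the other $c_t$ and all $P_t$ by (10).

The series in (10) converges locally uniformly over unipotent $U$. For a small perturbation, we therefore have $P_t\succ0$ and $\rho_0^2P_{t+d}\preceq P_t$ for $0\le t<T$. By (P3), these hold for all $t$. The shift $\sigma$ on $\mathcal P_n$ also has a single Jordan block, so we may identify $\mathbb R^n$ with $\mathcal P_n$ and $U$ with $\sigma$.

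*Step 2: a predictor.* With $F_0$ and $W$ from Lemmas 3.3 and 3.4, put

$$\Psi=\rho_0^{-1}W^{-1}F_0W.$$

This operator has delay $d$ and fixes every $q\in\mathcal P_n$. On $\ell^2_{r'}$, the spectral radius of $\rho\Psi$ is at most $(\rho/\rho_0)(r/r')^d<1$. Since $\Psi\in\mathfrak A_r$, its lag $j$ coefficients are $O(r^j)$.

*Step 3: finite memory.* In $(\Psi x)(t)$, replace each $x(t-j)$ with $j>K$ by the value at $t-j$ of the polynomial in $\mathcal P_n$ that interpolates $x$ at $t-d,\dots,t-d-n+1$. The new operator has finite memory. It is still $T$-periodic, has delay $d$, and fixes every $q\in\mathcal P_n$. Its distance from $\Psi$ in $\mathfrak A_{r'}$ is

$$O\Bigl(\sum_{j>K}r^j\bigl((r')^{-j}+j^{n-1}\bigr)\Bigr),$$

which tends to zero. Having spectral radius less than $1$ is an open condition. We may therefore assume that $\Psi$ has finite memory.

*Step 4: the algorithm.* Take

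$$D=(I-\Psi)(I-\rho^2\Psi),\qquad N=\alpha\Psi.$$

These operators define an algorithm (2) with $D\mathcal P_n=0$. By (3),

$$D+\lambda N=(I-\rho e^{i\theta}\Psi)(I-\rho e^{-i\theta}\Psi),$$

which is invertible in $\mathfrak A_{r'}$. By Lemma 2.1, the algorithm tracks exactly with rate at most $r'$. Letting $r'\downarrow r$ completes the proof. ∎

*Proof of Theorem 2:* Let $T=1$ in (10). Then $(Jq)(t)=c_0U^tq$ is a polynomial of degree less than $n$. Since $J$ is injective, it maps $\mathbb R^n$ onto $\mathcal P_n$. Up to a change of basis, the only positive definite forms satisfying (P1) and (P3) are therefore

$$P_t(q)=\sum_{s<t}r^{-2s}q(s)^2,\qquad q\in\mathcal P_n. \tag{13}$$

It suffices to check (P2) at $t=0$. With $\ell(t)=q(-1-t)$, it reads

$$\sum_{i=0}^{d-1}r^{-2i-2}\ell(-i-1)^2\le(\rho^{-2}-1)\sum_{t\ge0}r^{2t}\ell(t)^2\qquad\text{for all }\ell\in\mathcal P_n. \tag{14}$$

The discrete Laguerre functions

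$$\frac{\sqrt{1-r^2}}{1-r\zeta}\Bigl(\frac{r-\zeta}{1-r\zeta}\Bigr)^k=\sum_{t\ge0}r^t\ell_k(t)\zeta^t$$

are orthonormal in the Hardy space $H^2$. Expanding $\frac{r-\zeta}{1-r\zeta}=\frac1r\bigl(1-\frac{1-r^2}{1-r\zeta}\bigr)$ by the binomial theorem gives

$$\ell_k(t)=\sqrt{1-r^2}\;r^{-k}\sum_j\binom kj(-1)^j(1-r^2)^j\binom{t+j}j.$$

Thus $\ell_0,\dots,\ell_{n-1}$ is an orthonormal basis of $\mathcal P_n$ for the sum on the right of (14). Since $\binom{j-i-1}j=(-1)^j\binom ij$, we have $r^{-i-1}\ell_k(-i-1)=\Gamma_{ik}(r)$. So (14) is equivalent to $\|\Gamma(r)\|^2\le\rho^{-2}-1$.

Each entry of $\Gamma(r)$ decreases strictly from $\infty$ to $0$ on $(0,1)$, and hence so does its norm. Theorem 1 now gives (7). Exchanging $n$ and $d$ transposes $\Gamma$, which proves the symmetry.

Every entry of $\Gamma(r)$ is at least $\sqrt{r^{-2}-1}$. At $r=r_1(n,d)$, it follows that

$$2nd\log(1/r)\le nd(r^{-2}-1)\le\rho^{-2}-1=\frac{4\sqrt\kappa}{(\sqrt\kappa-1)^2}.$$

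This is the upper bound in (8). For the lower bound, take $1+|v_0|^2=\rho^{-1/d}$ and choose $Q$ by Lemma 2.2. This is a schedule of rate $\rho^{1/(nd)}$, and $\log(1/\rho)\ge2/\sqrt\kappa$.

For attainment, apply Lemma 3.3 to (13) with $r=r_1(n,d)$, $\rho_0=\rho$ and $Jq=q$. The filter $F_0/\rho$ is time-invariant. It has a transfer function $a(w)/b(w)$ in the unit delay $w$, where $a,b$ are coprime real polynomials, $b(0)=1$, and $w^d$ divides $a$. The operator $b-a$ annihilates $\mathcal P_n$. The norm bound and the maximum principle give $|\rho a|<|b|$ on $|w|<1/r$.

Take $D=(b-a)(b-\rho^2a)$ and $N=\alpha ab$. By (3),

$$D+\lambda N=(b-\rho e^{i\theta}a)(b-\rho e^{-i\theta}a).$$

This polynomial has no zeros in $|w|<1/r$, so the algorithm attains the rate $r$. ∎

*Proof of Theorem 3:* Some $u_t$ has $|u_t|^2\ge n$, and it occurs $\lceil d/T\rceil$ times in the sum starting at $t$. Hence $\tau\ge n\lceil d/T\rceil$. For $T\le n$, orthogonal vectors of equal length give equality.

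Put $\varepsilon=1/\rho-1$, so that $\varepsilon\sim2/\sqrt\kappa$. Consider any $Q$ and $v_t$ as in Definition 2 that satisfy (6) and $|v_t|^2=O(\varepsilon)$. Then $A=Q+O(\varepsilon)$ and $\operatorname{tr}A\ge n$. In the Frobenius norm,

$$\|Q-I\|_F^2=2n-2\operatorname{tr}Q=O(\varepsilon).$$

Write $\bar v_s=v_{s\bmod T}$. For $0\le t<T$, we obtain

$$\|S_{t+d-1}\cdots S_t\|=1+\Bigl\|\sum_{s=t}^{t+d-1}\bar v_s\bar v_s^\top\Bigr\|+O(\varepsilon^{3/2}).$$

By (12),

$$\log\frac1r=\frac1{nT}\sum_{s=0}^{T-1}|v_s|^2+O(\varepsilon^2).$$

These estimates apply to every schedule, by (11). Condition (5) and homogeneity then give $\tau\log(1/r)\le\varepsilon+O(\varepsilon^{3/2})$.

Conversely, let $u_s$ attain $\tau$, and fix $\delta\in(0,1)$. Put $v_s=\sqrt{(1-\delta)\varepsilon/\tau}\;u_s$ for $0\le s<T$, and choose $Q$ by Lemma 2.2. For small $\varepsilon$, the same estimates show that this is a schedule with $\log(1/r)\sim(1-\delta)\varepsilon/\tau$. Apply Theorem 1 and let $\delta\to0$. ∎

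*Proof of Theorem 4:* For any schedule, (11) and (12) give $r^n\ge\rho$. Also,

$$r^{-dT}\le\|A^d\|=\|S_{dT-1}\cdots S_0\|\le\rho^{-T},$$

so $r^d\ge\rho$. With Theorem 1, this proves the general bound.

(a) The block containing $t-d$ ends before time $t$, so (9) has the form (2). Interpolation reproduces $x^*$, so the error obeys the same recursion with optimal point zero.

Take $\Delta=\lambda$. Let $E$ and $Y$ collect the values of $e$ and $e-\hat e$ on one block. Let $E^+$ and $Y^+$ collect them $d$ steps later. Then

$$Y^+=\rho^2Y-\alpha\lambda E,\qquad E^+=ME+Y^+.$$

Here $M$ represents the shift by $d$ on $\mathcal P_T$, and is therefore unipotent. Triangularizing $M$ makes this system block triangular, with diagonal blocks

$$\begin{pmatrix}1-\alpha\lambda&\rho^2\\-\alpha\lambda&\rho^2\end{pmatrix}.$$

By (3), their eigenvalues are $\rho e^{\pm i\theta}$. The rate is therefore $\rho^{1/d}$.

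(b) Let $g=\gcd(T,d)$. If $g\ge n$, apply (a) with period $g$. That algorithm also has period $T$.

Conversely, suppose that $T$ is optimal. Theorem 1 and Lemma 3.1 give forms $P_t$ with $r^d=\rho$. Put $\widetilde P_t=r^{2t}P_t$. Then

$$\widetilde P_{t+d}\preceq\widetilde P_t,\qquad \widetilde P_{t+T}=U^\top\widetilde P_tU.$$

The two ends of the chain $\widetilde P_t\succeq\widetilde P_{t+d}\succeq\dots\succeq\widetilde P_{t+dT}$ have the same determinant, so all its terms are equal. In particular, $U^d$ preserves the form $\widetilde P_0$. The powers of the unipotent matrix $U$ are thus bounded, which forces $U=I$.

It follows that $\widetilde P_t$ has both periods $d$ and $T$, and hence period $g$. Therefore $P_g-P_0=(r^{-2g}-1)P_0$ has rank $n$. By (P1), its rank is at most $g$.

(c) By (11) and (12), a schedule has rate $\rho^{1/n}$ exactly when $1+|v_t|^2=1/\rho$ for all $t$. For vectors of this length, we claim that (5) is equivalent to

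$$v_s\perp v_t\qquad\text{whenever }0<s-t<d. \tag{15}$$

Clearly (15) implies (5). Conversely, $S_tv_t=v_t/\rho$, so under (5) none of the next $d-1$ factors may lengthen this vector. A factor $S_s$ preserves the length of a vector only if that vector is orthogonal to $v_s$, in which case it fixes the vector. Induction on $s$ gives (15).

If $v_0,\dots,v_{T-1}$ are orthogonal and $\Pi$ projects onto their span, then

$$A=QS,\qquad S=I+(\rho^{-1}-1)\Pi. \tag{16}$$

*The case $T<d$.* If $T$ were optimal, (15) would give (16), together with $v_t\perp Q^\top v_t$. Hence $\operatorname{tr}(Q\Pi)=0$, and

$$n(r^{-T}-r^T)=\operatorname{tr}A-\operatorname{tr}A^{-1}=(\rho^{-1}-\rho)\operatorname{tr}(Q\Pi)=0.$$

This contradicts $r<1$.

*The case $d<T\le n$.* Choose any orthogonal projection $\Pi$ of rank $T$. Define $S$ by (16), and choose $Q$ by Lemma 2.2. Reduce the compression of $Q^\top$ to the range of $\Pi$ to Hessenberg form. This gives an orthogonal basis $v_0,\dots,v_{T-1}$ of that range with $v_i^\top Q^\top v_j=0$ for $i\ge j+2$. Scale it so that $1+|v_t|^2=1/\rho$.

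If $(T+j)-i<d$, then $i\ge j+2$, so $v_i\perp v_{T+j}$. Thus (15) holds, and $T$ is optimal.

*The case $T=d$, with $d$ dividing $n$.* Split $\mathbb R^n$ into $d$ orthogonal subspaces of dimension $n/d$. Place one of $v_0,\dots,v_{d-1}$ in each, with $1+|v_t|^2=1/\rho$, and apply Lemma 2.2 within each subspace. Then (6) and (15) hold.

*The case $T=d=2$, $n=3$.* Suppose that $T$ is optimal. By (15), the compression $H$ of $Q$ to the span of $v_0,v_1$ is triangular, so its eigenvalues are real. Since $Q\in SO(3)$, its remaining diagonal entry equals $\det H$. Write $1/\rho=e^{3y}$, with $y>0$. Taking the traces of $A$ and $A^{-1}$ in (16) gives

$$e^{\pm3y}\operatorname{tr}H+\det H=3e^{\pm2y}.$$

Hence $\operatorname{tr}H=3\sinh2y/\sinh3y$ and $\det H=3\sinh y/\sinh3y$. It follows that

$$(\operatorname{tr}H)^2-4\det H=-\frac{12\sinh^4y}{\sinh^23y}<0,$$

which is a contradiction. ∎

## IV. ILLUSTRATIVE EXAMPLE

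Let the optimal point move at constant velocity, and let each gradient take two steps, so that $n=d=2$. Take $m=1$ and $L=9$. Then $\rho=1/2$ and $\alpha=1/4$. Equation (7) becomes

$$\frac{(1-r^2)\bigl(1+\sqrt{1-r^2+r^4}\bigr)^2}{r^6}=3.$$

Its solution is $r_1(2,2)\approx0.840$. No time-invariant algorithm is faster, whatever its memory.

With $T=2$, the algorithm (9) reads

$$\begin{aligned}
y(t)&=\tfrac14\bigl(y(t-2)-\nabla_xf(x(t-2),t-2)\bigr),\\
x(2j+2)&=2x(2j+1)-x(2j)+y(2j+2),\\
x(2j+3)&=3x(2j+1)-2x(2j)+y(2j+3).
\end{aligned}$$

Its rate is $2^{-1/2}\approx0.707$, which is also the optimal rate for $d=1$. Asymptotically, it needs about $6.6$ steps per decimal digit, against $13.2$ for the best time-invariant algorithm. By Theorem 4(b), every even period is optimal and every odd period is strictly worse.

For the cubic trajectory considered in [1], we have $n=4$. The shortest optimal period is $4$ when $d=12$, and it is $13$ when $d=13$. In both cases, for large $\kappa$, an optimal periodic algorithm needs about a quarter of the iterations of the best time-invariant one.

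## V. CONCLUSIONS

We have expressed the optimal rate of exact polynomial tracking, for every gradient delay and every period, as the value of a finite-dimensional extremal problem. For constant coefficients, integrators and delays are interchangeable, and their costs multiply. Periodic coefficients reduce the cost to the larger of the two.

Two points remain open. When $d<n$ and $d$ does not divide $n$, the shortest optimal period is $d$ or $d+1$, and we have not decided which in general. Also, an algorithm attains the infimum $r_T(n,d)$ when $T=1$ and at the optimal periods for $d\ge n$. For general $T$, our construction only approaches it.
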